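\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal R}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{The Limits of Stability in Density-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The instability of a level set estimator is the expected probability of the region on which its outputs from two independent samples disagree. Rinaldo, Singh, Nugent and Wasserman showed that the instability of a kernel estimator with bandwidth $h$ is about $(nh^d)^{-1/2}$. They assumed a margin condition on the smoothed density, which they expected to follow from the same condition on the true density. We show that no estimator of equal accuracy improves on their rate: for densities of smoothness $s\ge1$, the least instability compatible with risk $\epsilon$ is of order $(n\epsilon^{d/s})^{-1/2}$. A modified kernel estimator attains this bound. The kernel estimator itself does not, because the expected implication is false. For the usual polynomial kernels and every $d\geq2$, we construct one unimodal Lipschitz density whose smoothed version, at every small bandwidth $h$, equals the level of interest on a set of probability at least of order $hw(h)$. Among bi-Lipschitz deformations of a pyramid, such a density exists for a nondecreasing $w$ if and only if $\int_0^1 w(h)\,dh/h<\infty$.
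\end{abstract}

\tableofcontents

\section{Introduction}

In density-based clustering, the clusters of a distribution $P$ on $\R^d$ with density $p$ are the connected components of the level set $L(\lambda)=\{u: p(u)>\lambda\}$ \citep{hartigan}. The usual estimate replaces $p$ by a kernel estimator $\hat p_{h,X}$, computed with bandwidth $h$ from a sample $X$ of size $n$. This gives a set $\hat L_{h,X}$. \cite{rsnw} measure its instability by
\[
\xi_n(h)=\E\, P(\hat L_{h,X}\,\Delta\,\hat L_{h,Y}),
\]
where $Y$ is a second sample, and they estimate $\xi_n(h)$ by data splitting. They propose to fix a tolerance $\beta$ for the instability and to smooth no more than that tolerance requires, by analogy with the Neyman--Pearson approach to testing.

Their analysis gives, for the spherical kernel,
\begin{equation}\label{eq:rsnw}
\frac{c}{\sqrt{nh^d}}\le\xi_n(h)\le C\sqrt{\frac{\log n}{nh^d}}.
\end{equation}
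So it appears that, by giving up accuracy, one can bring the instability almost down to $n^{-1/2}$. The bound requires a margin condition, called (B2), on the smoothed density $p_h=\E\hat p_{h,X}$. In Section 2.3 of their paper the authors state their belief that, for compactly supported kernels, (B2) follows from the margin condition (A2) on $p$ itself. They also state that it holds at levels away from the local extrema of the density.

In this paper we ask whether any procedure has a better trade-off than \eqref{eq:rsnw}, and whether (B2) can be dropped. The answer to the first question is no. Over H\"older densities that satisfy (A2), we find the least instability at each level of risk, up to constants. For Lipschitz densities it is the left side of \eqref{eq:rsnw}, with $h$ equal to the risk. It is attained under (A2) alone, by subtracting a sawtooth function from $\hat p_{h,X}$ before thresholding.

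The answer to the second question is also no. We construct a density that has a single mode, satisfies (A2) at every level between zero and its maximum, and violates (B2) on a whole interval of levels. At one of these levels, $p_h$ has an exactly flat part for \emph{every} small $h$. As a result $\xi_n(h)$ does not tend to zero as $n\to\infty$, and no consistent choice of bandwidth, even one based on the data, brings the sample instability much below $n^{-1/(d+2)}$. We also determine how large such flat parts can be. The answer is given by a Dini condition.

The closest earlier lower bound is due to \cite{sun}, who study the same notion of instability for classifiers. They optimize its trade-off with risk among weighted nearest neighbor rules, and they prove a lower bound for plug-in rules whose regression estimate converges at the minimax rate. That bound corresponds to one endpoint of the curve found here. For VC classes, the sample size needed for accurate and stable prediction has been determined by \cite{hiy} and \cite{zhang}, in the framework of \cite{ilps}. Our lower bound carries their method, which follows the probability of a decision along a path of distributions, to smooth densities. Related trade-offs concern bias against variance or mean absolute deviation \citep{dsh,dsh2}, and accuracy against sensitivity to one observation \citep{clb}. For the risk of plug-in level sets, see \cite{cadre} and \cite{rigollet}. We know of no earlier example in which smoothing creates a flat part at every small bandwidth.

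Section \ref{sec:prelim} collects notation and assumptions. Section \ref{sec:stability} gives the optimal trade-off, for level sets and in total variation. Section \ref{sec:examples} contains the examples and Section \ref{sec:discussion} a discussion. All proofs are in Section \ref{sec:proofs}. The letters $c$, $C$ and $H_0$ stand for positive constants that may change from line to line. They never depend on $n$, $h$ or the estimator in a lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\mu$ for Lebesgue measure and $\Delta$ for symmetric difference. We abbreviate $P(\{u:|f(u)|\le t\})$ to $P(|f|\le t)$. The samples $X$, $Y$ and $Z$ are independent, each consists of $n$ independent draws from $P$, and $\hat P_Z$ is the empirical measure of $Z$.

A \emph{kernel} is a bounded measurable function $K$ that vanishes outside $B(0,1)$ and has integral one. Put $K_h(u)=h^{-d}K(u/h)$ and
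\[
\hat p_{h,X}(u)=\frac1n\sum_{i=1}^nK_h(u-X_i),\qquad p_h=K_h*p,\qquad \hat L_{h,X}=\{\hat p_{h,X}>\lambda\},\qquad \sigma_{n,h}=\frac1{\sqrt{nh^d}}.
\]

\subsection{Assumptions}

Fix $\lambda>0$ and $s\ge1$, and let $k=\lceil s\rceil-1$. We keep the labels used by \cite{rsnw}, whose setting is $s=1$.
\begin{itemize}
\item[(A0)] \textit{Support.} The density $p$ vanishes outside $B(0,A)$.
\item[(A1)] \textit{Smoothness.} The density is $A$-Lipschitz on $\R^d$. Its partial derivatives of orders $0,\dots,k$ are bounded by $A$, and those of order $k$ are H\"older with exponent $s-k$ and constant $A$.
\item[(A2)] \textit{Margin.} For $0<t\le1/\kappa$ we have $t/\kappa\le P(|p-\lambda|\le t)\le\kappa t$.
\end{itemize}
The upper bound in (A2) then holds for all $t>0$. Let $\mathcal P_s$ be the class of densities satisfying these three conditions. The constants $A$ and $\kappa$ are fixed, and are assumed to be large enough in terms of $d$, $s$ and $\lambda$. The following condition is never assumed.
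\begin{itemize}
\item[(B2)] There are $\kappa'$ and $H>0$ such that $t/\kappa'\le P(|p_h-\lambda|\le t)\le\kappa' t$ for all $h\le H$ and $0<t\le1/\kappa'$.
\end{itemize}
Note that (B2) forces $P(p_h=\lambda)=0$ for all small $h$.

\subsection{Risk and Instability}

A level set estimator is any jointly measurable rule $X\mapsto\hat L_X\subset\R^d$. Its risk and instability are
\[
\risk(\hat L,p)=\E\,P(\hat L_X\,\Delta\,L(\lambda)),\qquad \xi(\hat L,p)=\E\,P(\hat L_X\,\Delta\,\hat L_Y).
\]
Clearly $\xi\le2\risk$. If $\pi(u)=\mathbb P(u\in\hat L_X)$, then, as in \cite{rsnw},
\begin{equation}\label{eq:pi}
\xi(\hat L,p)=\int2\pi(1-\pi)\,dP.
\end{equation}
For an estimator $\hat p_X$ of the whole density, with values in $L^1(\R^d)$, the total variation versions are
\[
\risk_{\rm TV}(\hat p,p)=\tfrac12\E\|\hat p_X-p\|_1,\qquad \Gamma(\hat p,p)=\tfrac12\E\|\hat p_X-\hat p_Y\|_1 .
\]
We also allow an estimator to use a random seed that is shared between its two runs. In that case \eqref{eq:pi} holds conditionally on the seed.

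For the kernel estimator we write $\xi_n(h)$ for the instability. The sample instability
\[
\Xi_n(h)=\hat P_Z(\hat L_{h,X}\,\Delta\,\hat L_{h,Y})
\]
is an unbiased estimate of $\xi_n(h)$.

\section{Stability}\label{sec:stability}

\subsection{Arbitrary Estimators}

The lower bound is local: it holds around any density $p_0$. Suppose that $p_0\ge m>0$ on a bounded open set $W$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$, $\int\phi=0$ and $\mu(|\phi|=1)\ge1/2$. Given $h>0$ and $0<\delta\le m/2$, shift the lattice $h\mathbb Z^d$ uniformly at random, and let $z_j+[0,h)^d$ be its cells that lie in $W$. Draw independent $\theta_j$ uniformly from $[-1,1]$ and set
\begin{equation}\label{eq:prior}
p(u)=p_0(u)+\delta\sum_j\theta_j\,\phi\Bigl(\frac{u-z_j}h\Bigr).
\end{equation}
This defines a prior $\Pi$ on densities. Let $W_h=\{u:B(u,\sqrt d\,h)\subset W\}$ and $J=\delta\sqrt{2nh^d/m}$.

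\begin{theorem}\label{thm:lower}
For every $n$, every level $\lambda$ and all estimators $\hat L$ and $\hat p$,
\begin{align*}
\int\bigl\{2\risk(\hat L,p)+J\,\xi(\hat L,p)\bigr\}\,d\Pi(p)&\ge\frac{3m}{32}\,\mu\bigl(\{u\in W_h:|p_0(u)-\lambda|<\delta/2\}\bigr),\\
\int\bigl\{2\risk_{\rm TV}(\hat p,p)+J\,\Gamma(\hat p,p)\bigr\}\,d\Pi(p)&\ge\frac{3\delta}{32}\,\mu(W_h).
\end{align*}
\end{theorem}

The prior does not depend on $\lambda$. The first inequality may therefore be averaged over the levels of a cluster tree, with any weights.

\subsection{The Optimal Trade-off}

For the upper bound, let $K$ be a kernel with $\int K(v)v^\alpha dv=0$ for $1\le|\alpha|<s$. Put $A'=A\|K\|_1$ and define the \emph{serrated estimator}
\begin{equation}\label{eq:serrated}
\tilde p_{h,X}(u)=\hat p_{h,X}(u)-2A'\,\dist(u_1,2h^s\mathbb Z),\qquad \tilde L_{h,X}=\{\tilde p_{h,X}>\lambda\}.
\end{equation}
The height of the sawtooth is of the order of the worst-case bias. It is steeper than $p_h$, so the mean of $\tilde p_{h,X}$ cannot be flat.

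\begin{theorem}\label{thm:upper}
For all $n$, all $h\le H_0$ and all $p\in\mathcal P_s$,
\[
\risk(\tilde L_h,p)\le C(h^s+\sigma_{n,h}),\qquad \xi(\tilde L_h,p)\le C\sigma_{n,h}.
\]
The risk bound also holds for $\hat L_h$.
\end{theorem}

Together the two theorems identify the least instability at each level of risk.

\begin{corollary}\label{cor:frontier}
Let
\[
\Psi_n(\epsilon)=\inf\Bigl\{\sup_{p\in\mathcal P_s}\xi(\hat L,p):\ \sup_{p\in\mathcal P_s}\risk(\hat L,p)\le\epsilon\Bigr\}.
\]
For $Cn^{-s/(2s+d)}\le\epsilon\le c$,
\[
\frac c{\sqrt{n\epsilon^{d/s}}}\le\Psi_n(\epsilon)\le\frac C{\sqrt{n\epsilon^{d/s}}}.
\]
The lower bound holds for all $0<\epsilon\le c$. The same statements hold for $(\risk_{\rm TV},\Gamma)$ in place of $(\risk,\xi)$, and in that case the kernel estimator attains the upper bound.
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item In Neyman--Pearson form, the best worst-case risk among procedures with instability at most $\beta$ is of order $(n\beta^2)^{-s/d}$, for $Cn^{-1/2}\le\beta\le n^{-s/(2s+d)}$.
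\item The sawtooth is a deterministic form of dithering, and plays the role of the shared random threshold of \cite{ilps}. It can create shallow extra components near the boundary of $L(\lambda)$. If a shared uniform variable $U$ on $[0,1]$ is available, the set $\{\hat p_{h,X}>\lambda+Uh^s\}$ satisfies the same bounds and is a level set of the kernel estimator.
\end{enumerate}

\section{Examples}\label{sec:examples}

We now show that some modification of the kernel level set is necessary. Throughout this section $s=1$.

\subsection{One Bandwidth}

\begin{theorem}\label{thm:worst}
Let $d\ge1$, let $K$ be any kernel, and let $A$ and $\kappa$ be large enough in terms of $K$, $d$ and $\lambda$. For $Cn^{-1/d}\le h\le H_0$,
\[
c\,(h+\sigma_{n,h})\le\sup_{p\in\mathcal P_1}\xi_n(h)\le C\,(h+\sigma_{n,h}).
\]
\end{theorem}

Thus the worst-case instability of the kernel estimator has the same order as its worst-case risk, and oversmoothing makes both larger. The density in the proof depends on $h$, and it may have local extrema close to the level $\lambda$. The next example has neither feature.

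\subsection{All Bandwidths}

\begin{definition}
A \emph{pyramid} is a density of the form $p(x)=b\,(1-\|T(x)\|_\infty)_+$, where $T$ is a bi-Lipschitz bijection of $\R^d$ and $b$ is the normalizing constant.
\end{definition}

A pyramid is Lipschitz and compactly supported. For $0<\lambda<b$ its level set is homeomorphic to a ball, so its cluster tree has a single branch. Its only local extreme values are $0$ and $b$. For small $t$, the set $\{|p-\lambda|\le t\}$ is a bi-Lipschitz image of a cubical shell of thickness $2t/b$. Hence (A2) holds at every $\lambda\in(0,b)$, with a constant that is uniform over compact sets of levels.

From now on $d\ge2$ and
\begin{equation}\label{eq:kernel}
K(v)=c_q\,(1-\|v\|^2)^q\,I(\|v\|\le1),\qquad q\in\{0,1,2,\dots\}.
\end{equation}
The cases $q=0,1,2,3$ are the spherical, Epanechnikov, biweight and triweight kernels.

\begin{theorem}\label{thm:pyramid}
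Let $w:(0,1]\to(0,\infty)$ be nondecreasing, with
\begin{equation}\label{eq:dini}
\int_0^1\frac{w(h)}h\,dh<\infty .
\end{equation}
There is a pyramid with the following properties, where $\lambda=b/2$.
\begin{enumerate}
\item (Every bandwidth.) For all $h\le H_0$ we have $P(p_h=\lambda)\ge c\,hw(h)$.
\item (Every level in an interval.) For each $\lambda'\in[2b/5,3b/5]$ and each $H\le H_0$, there is an $h\in[H/2,H]$ with $P(p_h=\lambda')\ge c\,hw(h)$. In particular, (B2) fails at all these levels.
\item (Sample instability.) For all $n$ and all $H\le H_0$,
\[
\mathbb P\Bigl(\Xi_n(h)\ge c\,\{hw(h)+\sigma_{n,h}\}\ \text{ for all }h\in[Cn^{-1/d},H]\Bigr)\ge1-C\sqrt H .
\]
\end{enumerate}
\end{theorem}

The density is built from small folds in one face of an ordinary pyramid. A fold has no critical points, yet its kernel averages vanish identically on an open set of centers and bandwidths. Folds of size $h$ occupy a fraction of about $w(h)$ of the face, and \eqref{eq:dini} leaves room for all sizes. No other construction can do better.

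\begin{theorem}\label{thm:converse}
For every pyramid and every $\lambda\in(0,b)$,
\[
\int_0^1\frac{P(p_h=\lambda)}{h^2}\,dh<\infty .
\]
\end{theorem}

\begin{corollary}\label{cor:dini}
$\;$
\begin{enumerate}
\item Let $w$ be positive and nondecreasing. There exist a pyramid, a level $\lambda\in(0,b)$ and $c>0$ such that $\lim_{n\to\infty}\xi_n(h)\ge c\,hw(h)$ for all small $h$, if and only if \eqref{eq:dini} holds.
\item There are a pyramid and a level such that, for every sequence $H_n\to0$, with probability tending to one,
\[
\Xi_n(h)\ge c\,n^{-1/(d+2)}(\log n)^{-2}\qquad\text{for all }h\in[Cn^{-1/d},H_n].
\]
For the same density and any $\gamma\in(0,1/2)$, the serrated estimator with $h=n^{-(1-2\gamma)/d}$ has risk tending to zero and instability $O(n^{-\gamma})$.
\end{enumerate}
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Take the tolerance $\beta=n^{-\gamma}$ with $1/(d+2)<\gamma<1/2$. This tolerance is compatible with consistent estimation. For the density in part 2, however, a rule that requires $\Xi_n(h)\le\beta$ rejects the whole usual range of consistent bandwidths, in which $h\to0$ and $nh^d\to\infty$.
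\item The map $T$ cannot be a $C^1$ diffeomorphism near the flat parts. More generally, if $p$ is $C^1$ with nonzero gradient near $\{p=\lambda\}$, then $p_h\to p$ in $C^1$ there, and (B2) holds. The results of \cite{rsnw} that assume (B2) are not contradicted by our examples.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

The two measures of instability proposed by \cite{rsnw} have the same optimal trade-off with risk. In total variation the kernel estimator attains it, so a bandwidth of order $(n\beta^2)^{-1/d}$ is rate optimal among all procedures that meet the tolerance $\beta$. For a fixed level set the kernel estimator falls short by a power of $n$, even for a unimodal density, and perturbing the threshold repairs this.

Several questions are left open. Theorem \ref{thm:converse} is proved for pyramids, and we do not know whether it holds for every density in $\mathcal P_1$. The Gaussian kernel makes $p_h$ analytic and so excludes exactly flat parts; an analogue of Theorem \ref{thm:pyramid} would need to quantify approximate flatness. We have not treated level sets indexed by probability content, and we have not tried to find the sharp constants in Corollary \ref{cor:frontier}.

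\section{Proofs}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Both inequalities are linear in the law of the seed, so we may assume that the estimator is deterministic. Fix $u\in W_h$ with $|p_0(u)-\lambda|<\delta/2$. Let $\pi=\mathbb P(u\in\hat L_X)$ and $e=\mathbb P(u\in\hat L_X\Delta L(\lambda))$, regarded as functions of $p$. We claim that
\begin{equation}\label{eq:pointwise}
\int\{2e+J\cdot2\pi(1-\pi)\}\,d\Pi\ge\frac3{16}.
\end{equation}

The cell containing $u$ lies in $W$; let $j$ be its index. With probability at least $1/2$ over the shift, $\phi((u-z_j)/h)=\pm1$. Condition on such a shift and on all $\theta_i$ with $i\ne j$, and regard $\pi$ and $e$ as functions of $t=\pm\theta_j$, so that $p(u)=p_0(u)+\delta t$. Then $e(t)=1-\pi(t)$ for $t\ge1/2$, and $e(t)=\pi(t)$ for $t\le-1/2$.

Since $p\ge m/2$ on $W$, the Fisher information of the sample about $t$ is at most $2n\delta^2h^d/m=J^2$. The Cram\'er--Rao inequality gives $|\pi'|\le J\sqrt{\pi(1-\pi)}$. We have $\int_0^1\sqrt{v(1-v)}\,dv>3/8$, and the integrand is at most $1/2$. Hence, for $t\in[1/2,1]$,
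\[
J\int_{-1}^1\pi(1-\pi)\ge\int_{-t}^t\pi'\sqrt{\pi(1-\pi)}=\int_{\pi(-t)}^{\pi(t)}\sqrt{v(1-v)}\,dv\ge\frac38-\frac{e(-t)+e(t)}2 .
\]
Averaging over $t\in[1/2,1]$ gives $\frac12\int_{-1}^1\{2e+J\cdot2\pi(1-\pi)\}\ge3/8$. This proves \eqref{eq:pointwise}.

For the first assertion, integrate \eqref{eq:pointwise} over $u$, and use \eqref{eq:pi} and $p\ge m/2$ on $W$. For the second, apply \eqref{eq:pointwise} to $\hat L_X=\{\hat p_X>\lambda\}$ and integrate over the interval $|\lambda-p_0(u)|<\delta/2$. The integral of $e$ is at most $\E|\hat p_X(u)-p(u)|$, and that of $2\pi(1-\pi)$ is at most $\E|\hat p_X(u)-\hat p_Y(u)|$. Now integrate over $u\in W_h$ and divide by two. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:upper}.}
If $P(|f|\le t)\le C_0t$ for all $t>0$, then for $a>0$,
\begin{equation}\label{eq:layer}
\int\min\{1,a^2/f^2\}\,dP\le\int_0^1P(|f|\le a/\sqrt v)\,dv\le2C_0a .
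\end{equation}
Let $\bar p=\E\tilde p_{h,X}$. By Taylor's theorem, both $\|p_h-p\|_\infty$ and $\|\bar p-p\|_\infty$ are at most $C_1h^s$. The variance of either estimator at a point is at most $A\|K\|_2^2\sigma_{n,h}^2$. By Markov's inequality, either estimator misclassifies $u$ with probability at most $C(h^s+\sigma_{n,h})^2/(p(u)-\lambda)^2$. The risk bounds follow from (A2) and \eqref{eq:layer}.

Next we show that
\begin{equation}\label{eq:margin}
P(|\bar p-\lambda|\le t)\le Ct\qquad\text{for all }t>0 .
\end{equation}
For $t\ge h^s$ this follows from (A2) and the bias bound. Let $t<h^s$, and cut each line parallel to the first axis into segments $I$ at the points where $u_1\in h^s\mathbb Z$. As $p_h$ is $A'$-Lipschitz, $\bar p$ is monotone on $I$, with slope at least $A'$ in absolute value. So $I_t=I\cap\{|\bar p-\lambda|\le t\}$ has length at most $2t/A'$. If $I_t$ is nonempty, then $|p-\lambda|\le C_2h^s$ on all of $I$, where $C_2=1+C_1+A$. Choose $H_0$ so that $C_2H_0^s\le\lambda/2$. The values of $p$ on such a segment differ by a factor of at most three, so $\int_{I_t}p\le 6t(A'h^s)^{-1}\int_Ip$. Summing over the segments and integrating over the lines gives
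\[
P(|\bar p-\lambda|\le t)\le\frac{6t}{A'h^s}\,P(|p-\lambda|\le C_2h^s)\le\frac{6\kappa C_2}{A'}\,t .
\]

If $u\in\tilde L_{h,X}\Delta\tilde L_{h,Y}$, one of the two estimates differs from $\bar p(u)$ by at least $|\bar p(u)-\lambda|$. This has probability at most $C\sigma_{n,h}^2/(\bar p(u)-\lambda)^2$. Now apply \eqref{eq:margin} and \eqref{eq:layer}.

For the random threshold in the remark, take $\bar p=p_h-Uh^s$. For $t<h^s$, the average over $U$ of the left side of \eqref{eq:margin} is at most $2th^{-s}P(|p-\lambda|\le(C_1+2)h^s)\le Ct$, and the rest is unchanged. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:frontier}.}
Fix a smooth, compactly supported density $p_0$ with $\max p_0>\lambda$ and $\nabla p_0\ne0$ on $\{p_0=\lambda\}$. In \eqref{eq:prior} take $W=\{p_0>\lambda/2\}$, $m=\lambda/2$, $h\le1$ and $\delta=\eta h^s$. The perturbation has $s$-H\"older norm and $C^1$ norm at most $C\eta$. By the implicit function theorem, (A2) holds with one constant throughout a $C^1$ neighborhood of $p_0$. So for a small fixed $\eta$, and $A$ and $\kappa$ large, $\Pi$ is supported on $\mathcal P_s$.

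For small $h$, both right sides in Theorem \ref{thm:lower} are at least $c_1\delta$. Choose $h$ so that $c_1\delta=4\epsilon$. An estimator with risk at most $\epsilon$ then has average instability at least $c_1\delta/(2J)=c\,\sigma_{n,h}$, and $h$ is a constant multiple of $\epsilon^{1/s}$. This proves the lower bounds.

For the upper bounds take $h=(c\epsilon)^{1/s}$ with $c$ small. The lower limit on $\epsilon$ makes $\sigma_{n,h}$ at most a small multiple of $\epsilon$, so Theorem \ref{thm:upper} applies. In total variation, $\hat p_{h,X}$ vanishes outside $B(0,A+1)$. Hence $\E\|\hat p_{h,X}-p_h\|_1\le C\sigma_{n,h}$ and $\|p_h-p\|_1\le Ch^s$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:worst}.}
The upper bound follows from $\xi\le2\risk$ and Theorem \ref{thm:upper}.

The entire function $\zeta\mapsto\int K(v)e^{-\zeta v_1}dv$ has exponential type and tends to zero at both ends of the imaginary axis. It is therefore not of the form $e^{a_1\zeta+a_0}$, and by Hadamard's factorization theorem it has a zero $\zeta$. The real zeros of $t\mapsto\mathrm{Re}\,e^{\zeta t}$, if any, are simple. Choose $a\in[2,3)$ such that $\pm a$ are not zeros. Let $G(t)=\mathrm{Re}\,e^{\zeta t}$ for $|t|\le a$ and $G(t)=t$ for $|t|\ge3$, and interpolate linearly in between. Then $G$ is Lipschitz, and $\{|G|\le t\}$ has length at most $Ct$ for every $t>0$.

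Fix $b$ so large that $\int(\lambda-b\|x\|_\infty)_+dx<1$, and put
\[
p(x)=\Bigl(\lambda+bh\,G\Bigl(\frac{r-\|x\|_\infty}h\Bigr)\Bigr)_+ .
\]
As $h\to0$, $hG(t/h)\to t$ uniformly. So for small $h$ we can choose $r$, in a fixed compact subset of $(0,\infty)$, to make $p$ a density. It is Lipschitz uniformly in $h$. This gives the lower bound in (A2), and the property of $G$ gives the upper bound. Thus $p\in\mathcal P_1$.

If $|x_1+r|\le h$ and $|x_i|\le r/2$ for $i\ge2$, then
\[
p_h(x)=\lambda+bh\,\mathrm{Re}\Bigl\{e^{\zeta(r+x_1)/h}\int K(v)e^{-\zeta v_1}dv\Bigr\}=\lambda .
\]
Also, on each line parallel to the first axis through these points, the Lipschitz function $p_h$ rises from $0$ to above $\lambda+br/4$. Hence $D=\{|p_h-\lambda|\le\sigma_{n,h}\}$ satisfies $P(D)\ge c(h+\sigma_{n,h})$ when $h$ and $\sigma_{n,h}$ are small.

For $u\in D$ we have $p\ge\lambda/2$ on $B(u,h)$. So $K_h(u-X_1)$ has variance at least $ch^{-d}$ and is bounded by $Ch^{-d}$. By the Berry--Esseen theorem, $\pi(u)$ is within $C\sigma_{n,h}$ of $\Phi(z)$ for some $|z|\le C$, where $\Phi$ is the standard normal distribution function. Once $nh^d$ exceeds a constant, $\pi(1-\pi)\ge c$ on $D$, and \eqref{eq:pi} gives the result. \qed

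\bigskip
The proof of Theorem \ref{thm:pyramid} uses three lemmas. Let $B$ be the unit ball and $S$ the unit sphere, and write $y=r\omega$ with $\omega\in S$. The functions in the first lemma come from the description, by \cite{globevnik} and \cite{epstein}, of the functions on an annulus whose spherical means vanish. We prove the case that we need directly.

\begin{lemma}\label{lem:shell}
Let $F(r\omega)=r^{k-d-m}\mathcal Y(\omega)$, where $k\in\{2,4\}$ and $\mathcal Y$ is a spherical harmonic of degree $m\ge2q+5$. If $0<a\le h-\|x\|$, then
\[
\int_{B(x,h)\setminus B(0,a)}F(y)\,(h^2-\|y-x\|^2)^q\,dy=0 .
\]
\end{lemma}

\noindent{\bf Proof.}
Put $t=\langle x,\omega\rangle$ and $c_0=h^2-\|x\|^2>0$. Then $h^2-\|r\omega-x\|^2=c_0+2tr-r^2$. This quadratic in $r$ has roots $r_+(t)>0$ and $r_-(t)=-r_+(-t)$, and its $q$th power is a linear combination of terms $t^ir^{i+2j}$ with $i+j\le q$. In polar coordinates, such a term contributes
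\[
\int_S\mathcal Y(\omega)\,t^i\int_a^{r_+(t)}r^{-\nu-1}\,dr\,d\omega=\frac1\nu\int_S\mathcal Y(\omega)\,t^i\bigl(a^{-\nu}-r_+^{-\nu}\bigr)\,d\omega,
\]
where $\nu=m-k-i-2j\ge1$. The harmonic $\mathcal Y$ is orthogonal to all polynomials of degree less than $m$, so the term with $a^{-\nu}$ vanishes. Since $m+i+\nu$ is even, the substitution $\omega\to-\omega$ gives
\[
\int_S\mathcal Y\,t^i\,r_+^{-\nu}\,d\omega=\frac12\int_S\mathcal Y\,t^i\,(r_+^{-\nu}+r_-^{-\nu})\,d\omega .
\]
The numbers $1/r_\pm$ have sum $-2t/c_0$ and product $-1/c_0$. So $r_+^{-\nu}+r_-^{-\nu}$ is a polynomial in $t$ of degree at most $\nu$. As $i+\nu<m$, this integral vanishes too. \qed

\bigskip
Call $g:\R^d\to\R$ a \emph{fold} if it is the first coordinate of a smooth diffeomorphism of $\R^d$ that equals the identity outside a ball.

\begin{lemma}\label{lem:fold}
There are folds $g$ and $g^*$, and numbers $\rho\in(0,1/4)$ and $\tau\ne0$, such that for $\|x\|\le\rho$ and $|h-1|\le\rho$,
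\[
(K_h*g)(x)=0,\qquad (K_h*g^*)(x)=\tau h^{-d-2q}.
\]
\end{lemma}

\noindent{\bf Proof.}
We use the path method of \cite{moser}. Suppose that $f$ is a fold, $u\in C_c^\infty$, and $f_t=f+tu$ has no critical point for any $t\in[0,1]$. The flow $\Theta_t$ of the compactly supported field $-u\nabla f_t/\|\nabla f_t\|^2$ satisfies $f_t\circ\Theta_t=f$. Hence $f+u$ is a fold. The gradient of a fold is bounded away from zero, so this applies whenever $u$ is small enough in $C^1$.

\emph{Step 1: a fold with vanishing moments.} For smooth $f$, let $\mathcal M(f)$ be the finite vector of the integrals
\[
\int_SfQ,\qquad\int_S(\partial_rf)\,Q,\qquad\int_BfQ,
\]
where $Q$ ranges over the monomials of degree at most $2q+4$. By counting dimensions, there is a nonzero $\psi\in C_c^\infty((-1,1))$ with $\mathcal M(\psi(y_2))=0$. Choose an open ball $O\subset B(0,2)$, centered at a point of $S$, on which $|\psi'(y_2)|$ is bounded away from zero.

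There is a $\gamma\in C_c^\infty(O)$ with $\mathcal M(\gamma)=\mathcal M(y_1)$. Otherwise some functional
\[
f\mapsto\int_SfQ_1+\int_S(\partial_rf)\,Q_2+\int_BfQ_3,
\]
with polynomials $Q_i$, would vanish on $C_c^\infty(O)$ but not at $y_1$. Test functions supported inside $B$ show that $Q_3=0$. The values and the radial derivative on $O\cap S$ can be prescribed independently, so $Q_1=Q_2=0$ on $O\cap S$. Since $d\ge2$, the sphere is connected, and analyticity gives $Q_1=Q_2=0$ on $S$. The functional is then zero, a contradiction.

Choose $M$ so that $M|\psi'(y_2)|>\sup\|\nabla\gamma\|$ on $O$. Then choose $\chi\in C_c^\infty(\R^d)$, equal to one on $B(0,2)$, whose gradient is so small that $M\|\psi\|_\infty\sup\|\nabla\chi\|\le1/2$. Put
\[
g_0(y)=y_1+M\chi(y)\psi(y_2),\qquad g_1=g_0-\gamma .
\]
Along the segment from $y_1$ to $g_0$, the first partial derivative is at least $1/2$. Along the segment from $g_0$ to $g_1$ this remains true outside $O$, while on $O$ the second partial derivative is nonzero. So $g_1$ is a fold, and $\mathcal M(g_1)=0$.

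\emph{Step 2: a small correction near $S$.} The smooth functions $u=g_1|_S$ and $v=\partial_rg_1|_S$ contain only spherical harmonics of degree at least $2q+5$. Their expansions truncated at degree $N$, say $u_N$ and $v_N$, converge to them in $C^1(S)$. For each degree, Lemma \ref{lem:shell} provides two distinct powers of $r$. So some finite sum $F$ of the functions in that lemma has $F=u_N$ and $\partial_rF=v_N$ on $S$.

Fix smooth cutoffs $\chi_1$ and $\chi_2$. The first equals one near $1$ and is supported in $(1/2,3/2)$. The second equals one on $[-2,2]$ and is supported in $[-3,3]$. Fix also smooth functions $\varphi_\alpha$, $|\alpha|\le2q$, supported in $B(0,1/2)$, such that $\int\varphi_\alpha\,y^{\alpha'}=I(\alpha=\alpha')$ for $|\alpha'|\le2q$. Define
\begin{align*}
g_2&=g_1+\chi_1(r)\bigl\{(u_N-u)(\omega)+(r-1)(v_N-v)(\omega)\bigr\},\\
g_3&=g_2+\chi_2\Bigl(\frac{r-1}\rho\Bigr)(F-g_2),\\
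g&=g_3-\sum_{|\alpha|\le2q}\Bigl(\int_Bg_3\,y^\alpha\Bigr)\varphi_\alpha .
\end{align*}
For large $N$, $g_2-g_1$ is small in $C^1$. The function $F-g_2$ vanishes on $S$ together with its gradient, so for fixed $N$ we have $\|g_3-g_2\|_{C^1}=O(\rho)$. The coefficients in the last line equal $\int_B(g_3-g_1)y^\alpha$, so they are small too. Taking first $N$ large and then $\rho$ small, we obtain a fold $g$. It equals $F$ for $|r-1|\le2\rho$, and it is orthogonal on $B$ to all polynomials of degree at most $2q$.

\emph{Step 3: the kernel averages.} Let $\|x\|\le\rho$ and $|h-1|\le\rho$. Put $a=1-2\rho$ and $Q(y)=(h^2-\|y-x\|^2)^q$. Then $B(0,a)\subset B(x,h)\subset B(0,1+2\rho)$, so
\[
\int_{B(x,h)}gQ=\int_{B(x,h)\setminus B(0,a)}FQ+\int_BgQ-\int_{B\setminus B(0,a)}FQ .
\]
The first term on the right is zero by Lemma \ref{lem:shell}, and the second by Step 2. The third is zero because $F$ is orthogonal to $Q$ on every sphere centered at the origin. Hence $(K_h*g)(x)=0$.

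Finally, let $g^*=g+\eta\varphi_{(2q,0,\dots,0)}$, which is a fold for small $\eta>0$. Since $B(0,1/2)\subset B(x,h)$, the value $(K_h*g^*)(x)$ is $\eta$ times the coefficient of $y_1^{2q}$ in $c_qh^{-d-2q}Q$. This gives the claim with $\tau=(-1)^q\eta c_q$. \qed

\bigskip
The last lemma turns flat parts into a lower bound for $\Xi_n$ that is uniform over a range of bandwidths.

\begin{lemma}\label{lem:sample}
Let $\ell\le H_0$, $n\ell^d\ge C$, and let $I\subset[\ell/2,\ell]$ be an interval. Let $D_i=B(z_i,2\ell)$, $i=1,\dots,N$, be disjoint balls on which $\lambda/2\le p\le2\lambda$. Suppose that sets $E_i\subset B(z_i,\ell)$ satisfy $\mu(E_i)\ge v$, and that $|p_h-\lambda|\le\sigma_{n,\ell}$ on $E_i$ for all $h\in I$. Then
\[
\mathbb P\bigl(\Xi_n(h)\ge cNv\text{ for all }h\in I\bigr)\ge1-\frac CN-\frac C{nNv}.
\]
The constants depend only on $d$, $q$ and $\lambda$.
\end{lemma}

\noindent{\bf Proof.}
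Let $k_i^X$ and $k_i^Y$ count the points of $X$ and $Y$ in $D_i$. Their mean $\nu_i=nP(D_i)$ is of order $n\ell^d$. Given all the counts, the points are independent, and those in $D_i$ have law $P(\cdot\mid D_i)$.

The functions $K((x-\cdot)/h)$ are a fixed monotone transform of quadratic polynomials, so they form a bounded VC subgraph class. For such a class, the expected supremum of a centered sum of $k$ independent and identically distributed terms is at most $C\sqrt k$, whatever their law \citep[Section 2.6 and Theorem 2.14.1]{vdvw}. For $x\in E_i$ and $h\in I$, only points in $D_i$ contribute to $\hat p_{h,X}(x)$, and its conditional mean is $p_h(x)k_i^X/\nu_i$. So, with conditional probability at least $1/2$,
\begin{equation}\label{eq:counts}
\sup_{x\in E_i,\,h\in I}\Bigl|\hat p_{h,X}(x)-\lambda\frac{k_i^X}{\nu_i}\Bigr|\le\frac{C\sqrt{k_i^X}}{n\ell^d}+\frac{k_i^X}{\nu_i}\sigma_{n,\ell}\le\frac{C_1}{\sqrt{\nu_i}}\Bigl(1+\frac{k_i^X}{\nu_i}\Bigr).
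\end{equation}
The same holds for $Y$. Fix $M>4C_1/\lambda$, and let $\mathcal A_i$ be the event that $k_i^X\ge\nu_i+M\sqrt{\nu_i}$ and $k_i^Y\le\nu_i-M\sqrt{\nu_i}$. We may assume that $C_1/\sqrt{\nu_i}\le\lambda/2$. If $\mathcal A_i$ occurs and \eqref{eq:counts} holds for both samples, then $\hat p_{h,X}>\lambda>\hat p_{h,Y}$ on $E_i$ for every $h\in I$. Call such an index good.

By the Berry--Esseen theorem, $\mathbb P(\mathcal A_i)\ge c$ once $n\ell^d$ is large. Multinomial counts are negatively associated \citep{joagdev}, and $X$ and $Y$ are independent, so the events $\mathcal A_i$ are pairwise nonpositively correlated. By Chebyshev's inequality, at least $cN$ of them occur, except with probability $C/N$. Given the counts, these indices are good independently, each with probability at least $1/4$. So, except with probability $C/N$, the union $E$ of the good $E_i$ has $P(E)\ge cNv$. Finally, $\Xi_n(h)\ge\hat P_Z(E)$ for all $h\in I$, and $\hat P_Z(E)\ge P(E)/2$ except with conditional probability $4/(nP(E))$. \qed

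\bigskip
\noindent{\bf Proof of Theorem \ref{thm:pyramid}.}
Take $g$, $g^*$, $\rho$ and $\tau$ from Lemma \ref{lem:fold}. Choose $R\ge2$ so that the corresponding diffeomorphisms $T_g$ and $T_{g^*}$ are the identity outside $B(0,R)$. On the box $W=[-3/4,-1/4]\times[-1/4,1/4]^{d-1}$ we have $1-\|x\|_\infty=1+x_1$.

Suppose we are given countably many disjoint balls $B(z,R\ell)\subset W$, each labeled with some $f\in\{g,g^*\}$. Define $T(x)=z+\ell\,T_f((x-z)/\ell)$ on each ball, and $T(x)=x$ elsewhere. This map sends each ball onto itself. With finitely many balls it is a diffeomorphism, and the derivatives of it and its inverse are bounded independently of the balls. Passing to the pointwise limit shows that $T$ is bi-Lipschitz. Let $p$ be the resulting pyramid. Then $b/4\le p\le3b/4$ on $W$. For $x\in B(z,\rho\ell)$ and $(1-\rho)\ell\le h\le\ell$, Lemma \ref{lem:fold} gives
\begin{equation}\label{eq:plateau}
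p_h(x)=\begin{cases}b(1+z_1)&\text{if }f=g,\\ b\bigl(1+z_1+\ell\tau(h/\ell)^{-d-2q}\bigr)&\text{if }f=g^*.\end{cases}
\end{equation}

We now choose the balls. Let $\ell_j=(1-\rho)^j$ and $a_j=w(\ell_j)+\sqrt{\ell_j}$. By \eqref{eq:dini} and monotonicity, $\sum_ja_j<\infty$. The interval $V=\{\tau t^{-d-2q}:1-\rho\le t\le1\}$ has positive length; choose an integer $N_0$ such that this length is at least $3R/N_0$. Take $j_0$ large, so that in particular $(N_0+1)\sum_{j\ge j_0}a_j<1/2$. By restricting $x_2$ to disjoint intervals, cut from $W$ disjoint slabs $W_{j,i}$ of width $a_j$, for $j\ge j_0$ and $0\le i\le N_0$.

Since $a_j/\ell_j\to\infty$, for each $t\in[-0.7,-0.3]$ the slab $W_{j,i}$ contains at least $ca_j\ell_j^{1-d}$ disjoint balls of radius $R\ell_j$ with centers on $\{x_1=t\}$. Call such a family a row at $t$. The concentric balls of radius $\rho\ell_j$ in a row have total probability at least $ca_j\ell_j$, which is at least $c\,hw(h)$ for $h\le\ell_j$. In $W_{j,0}$, place one row at $t=-1/2$, labeled $g$. In $W_{j,i}$ with $i\ge1$, place a row labeled $g^*$ at every $t\in[-0.7,-0.3]$ of the form $3R\ell_j(k+i/N_0)$, $k\in\mathbb Z$. All these balls are disjoint.

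(1) If $\ell_{j+1}\le h\le\ell_j$, apply \eqref{eq:plateau} to the row in $W_{j,0}$.

(2) For large $j$, the interval $\lambda'/b-1-\ell_jV$ lies in $[-0.7,-0.3]$. It contains a multiple $t$ of $3R\ell_j/N_0$, and there is a row labeled $g^*$ at $t$. By \eqref{eq:plateau}, one value of $h\in[\ell_{j+1},\ell_j]$ makes $p_h=\lambda'$ on all the small balls of that row. Since $(1-\rho)^2>1/2$, every interval $[H/2,H]$ with $H$ small contains some $[\ell_{j+1},\ell_j]$.

(3) Let $j$ be large, with $n\ell_j^d\ge C$, and write $\ell=\ell_j$ and $\sigma=\sigma_{n,\ell}$. We apply Lemma \ref{lem:sample} twice, with $I=[\ell_{j+1},\ell_j]$.

First take the centers of the row in $W_{j,0}$, with $E_i=B(z_i,\rho\ell)$. Here $Nv\ge ca_j\ell$. Also $N\ge c\ell^{-1/2}$ because $d\ge2$, and $nNv\ge cN$.

Second, on the opposite box $-W$ the density is the affine function $b(1-x_1)$, so $p_h=p$ at distance more than $h$ from the boundary of that box. We may assume $\sigma\le b/8$. Take as centers the points of $(1/2,0,\dots,0)+5\ell\mathbb Z^d$ with $|x_1-1/2|\le\sigma/b$ and $|x_k|\le1/8$ for $k\ge2$. Let $E_i=B(z_i,\ell)\cap\{|x_1-1/2|\le\sigma/b\}$. Then $N\ge c\ell^{1-d}\max(1,\sigma/\ell)$, and we can take $v=c\ell^{d-1}\min(\ell,\sigma)$. Thus $Nv\ge c\sigma$, and both $N$ and $nNv$ are at least $c/\ell$.

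The asserted bound therefore holds on $I$, except with probability $C\sqrt{\ell_j}$. Sum over those $j$ for which $I$ meets $[Cn^{-1/d},H]$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:converse}.}
It suffices to consider small $h$. Let $\Lambda$ be a Lipschitz constant for $T$ and $T^{-1}$, and let $f=p-\lambda$. The zero set of $f$ is $\Sigma=T^{-1}(\partial\mathcal C)$, where $\mathcal C=\{y:\|y\|_\infty\le1-\lambda/b\}$. In a neighborhood of $\Sigma$,
\begin{equation}\label{eq:dist}
c\,\dist(u,\Sigma)\le|f(u)|\le C\,\dist(u,\Sigma).
\end{equation}

\emph{Step 1: flat parts give orthogonality.} The function
\[
U(x,h)=\int_{B(x,h)}f(y)(h^2-\|y-x\|^2)^q\,dy
\]
is $C^1$, and it vanishes exactly when $p_h(x)=\lambda$. The set where $U=0$ and $\nabla U\ne0$ is a hypersurface in $\R^{d+1}$, and so has measure zero. Let $\vartheta$ be the uniform distribution on $S$ if $q=0$, and otherwise the distribution on $B$ with density proportional to $(1-\|v\|^2)^{q-1}$. Differentiating in $h$ and in $x$ shows that $\nabla U(x,h)=0$ is equivalent to
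\begin{equation}\label{eq:orth}
\int f(x+hv)\,a(v)\,d\vartheta(v)=0\qquad\text{for every affine function }a .
\end{equation}
Let $E_h$ be the set of $x$ satisfying \eqref{eq:orth}. As $p$ is bounded, it is enough to show that $\mu(E_h)h^{-2}$ is integrable near zero.

\emph{Step 2: orthogonality prevents $\Sigma$ from being nearly planar.} Let $x\in E_h$. Taking $a=1$ shows that $\Sigma$ meets $B(x,h)$, so $|f|\le Ch$ on that ball. We claim that, for a constant $\eta>0$, the set $\Sigma\cap B(x,2h)$ is not within distance $\eta h$ of any hyperplane.

Suppose that it is, and write the hyperplane as $\{x+hv:a_0(v)=0\}$, where $a_0$ is affine with unit gradient. Then $|a_0|\le3$ on $B$. The function $f(x+hv)$ has constant sign on each of the convex sets $B\cap\{a_0>\eta\}$ and $B\cap\{a_0<-\eta\}$. So some $a\in\{1,-1,a_0,-a_0\}$ makes the integrand in \eqref{eq:orth} nonnegative on both.

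Let $\Omega(t)$ be the largest $\vartheta$-measure of a slab of width $2t$. Then $\Omega(t)\to0$ as $t\to0$; fix $t_0\le1$ with $\Omega(t_0)\le1/2$. If $\eta\le t_0/2$, $v\in B$ and $|a_0(v)|>t_0$, then $\dist(x+hv,\Sigma)\ge t_0h/2$. By \eqref{eq:dist}, the integral in \eqref{eq:orth} is at least $ct_0^2h-Ch\,\Omega(\eta)$. This is positive for small $\eta$, which proves the claim.

\emph{Step 3: passing to the faces of the cube.} Let $\mathcal F$ be one of the $2d$ hyperplanes that contain a face of $\mathcal C$. Call $y\in\mathcal F$ \emph{$h$-bad} if no affine map is within $\eta h$ of $T^{-1}$ throughout $\mathcal F\cap B(y,4\Lambda h)$. Let $\beta_{\mathcal F}(h)$ be the $(d-1)$-dimensional volume of the $h$-bad points with $\|y\|_\infty\le2$.

For $x\in E_h$ choose $z\in\Sigma\cap B(x,h)$. Then $T(\Sigma\cap B(x,2h))\subset\partial\mathcal C\cap B(Tz,3\Lambda h)$. If the last ball meets two faces, then $Tx$ is within $Ch$ of a $(d-2)$-dimensional face of $\mathcal C$. Such $x$ have total volume at most $Ch^2$.

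Otherwise the ball meets one face, contained in some $\mathcal F$. An affine image of $\mathcal F$ lies in a hyperplane, so by Step 2 every $y\in\mathcal F\cap B(Tz,\Lambda h)$ is $h$-bad. These points fill a $(d-1)$-dimensional volume $ch^{d-1}$, and they satisfy $\|y-Tx\|\le2\Lambda h$. For a given $y$, this inequality confines $x$ to a volume $Ch^d$. Fubini's theorem now gives
\begin{equation}\label{eq:pack}
\mu(E_h)\le Ch^2+Ch\sum_{\mathcal F}\beta_{\mathcal F}(h).
\end{equation}

\emph{Step 4: summing over scales.} It remains to show that $\beta_{\mathcal F}(h)/h$ is integrable near zero. This is a standard consequence of the theorem of \cite{dorronsoro}; see also \cite{david}. We include a short proof.

Identify $\mathcal F$ with $\R^{d-1}$. Let $G$ be a compactly supported Lipschitz map on $\mathcal F$ that equals $T^{-1}$ where $\|y\|_\infty\le3$. Let $G_h$ be its smooth mollification at scale $c_2h$, with $c_2$ so small that $\|G-G_h\|\le\eta h/2$ everywhere. If $y$ is $h$-bad, Taylor's theorem gives $\|D^2G_h\|\ge c/h$ at some point of $B(y,4\Lambda h)$. Since $\|D^3G_h\|\le C/h^2$, it follows that
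\[
\int_{B(y,5\Lambda h)}\|D^2G_h\|^2\ge ch^{d-3}.
\]
Integrating over the bad points gives $\beta_{\mathcal F}(h)\le Ch^2\|D^2G_h\|_2^2$. By Plancherel's theorem,
\[
\int_0^\infty h\,\|D^2G_h\|_2^2\,dh\le C\|DG\|_2^2<\infty .
\]
With \eqref{eq:pack}, this completes the proof. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:dini}.}
(1) Fix $h$ so small that every ball of radius $h$ has probability less than one. If $p_h(u)\ne\lambda$, then $\pi(u)$ tends to $0$ or $1$ as $n\to\infty$. If $p_h(u)=\lambda$, then $K_h(u-X_1)$ has positive variance, and $\pi(u)\to1/2$ by the central limit theorem. By \eqref{eq:pi},
\[
\lim_{n\to\infty}\xi_n(h)=\tfrac12P(p_h=\lambda).
\]
The claim follows from Theorems \ref{thm:pyramid} and \ref{thm:converse}.

(2) Apply part 3 of Theorem \ref{thm:pyramid} with $w(h)=\{\log(e/h)\}^{-2}$. Use the term $hw(h)$ when $h\ge n^{-1/(d+2)}$, and the term $\sigma_{n,h}$ otherwise. The last statement follows from Theorem \ref{thm:upper}, since the pyramid belongs to $\mathcal P_1$ for suitable $A$ and $\kappa$. \qed

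\end{document}
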